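# Testing permutation-invariant quantum measurements without entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does entanglement help in testing a black-box quantum measurement? Wang showed that permutation invariance of a measurement on $n$ qudits of dimension $d$ can be $\epsilon$-tested with $O(1/\epsilon^2)$ queries, whatever the number of outcomes, and conjectured that this efficiency is lost without entanglement. We prove the conjecture for testers that prepare product states and measure one qudit at a time. For $n\ge d^3$ and $\epsilon\le1/4$, their query complexity is $\Theta(d^2/\epsilon^4)$. It becomes $\Theta(n/(\epsilon^4\log n))$ if the measurement of a qudit may not depend on the results for other qudits in the same query. For fixed $d$, both bounds hold for every $n\ge2$. Even LOCC protocols with local quantum memories need $\Omega(\sqrt d/\epsilon^2)$ queries. In contrast, the same conjecture fails for stabilizer measurements on qubits, which we test without entanglement using an optimal $O(1/\epsilon^2)$ queries.

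## I. INTRODUCTION

Collective measurements that treat all particles alike underlie quantum data compression, state estimation and entanglement concentration. Suppose a device is claimed to perform such a measurement. Tomography is too expensive to check the claim, so one asks only whether the device has the required symmetry or is far from having it. This is a problem of quantum property testing [2].

Wang [1] initiated the property testing of measurements and gave testers for three classes: the stabilizer, $k$-local and permutation-invariant measurements. Their query complexities are $O(1/\epsilon^4)$, $O(k\log(k/\epsilon)/\epsilon^2)$ and $O(1/\epsilon^2)$, independent of the dimension. All three use maximally entangled inputs. The last also uses the Schur transform, which is the kind of collective operation that the device itself is meant to supply. Wang asked for lower bounds, and conjectured that none of the three classes can be tested as efficiently without entanglement.

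We take "without entanglement" to mean product inputs and single-qudit measurements, and we call such testers *local*. For $k$-local measurements on qubits, the conjecture is already refuted by the local junta testers of Bao and Yao [3] and of Bao, Gao and Yao [4], combined with Lemma 3 of [1]. For permutation invariance we know of no earlier bounds in this model. The channel symmetry tests of [5] use entangling circuits and concern the weaker property of covariance.

In this paper we determine the cost of testing permutation invariance locally. It depends on whether *feed-forward* is available, that is, whether the results on some qudits may influence how the others are measured within one query. For $n\ge d^3$ and $0<\epsilon\le1/4$, the query complexities are as follows.

| Tester | Queries |
|---|---|
| Unrestricted (upper bound from [1]) | $\Theta(1/\epsilon^2)$ |
| Local, with feed-forward | $\Theta(d^2/\epsilon^4)$ |
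| Local, without feed-forward | $\Theta(n/(\epsilon^4\log n))$ |

For fixed $d$ the table holds for all $n\ge2$. So one round of feed-forward, which is all our tester uses, removes the dependence on $n$. No amount of classical communication removes the dependence on $d$. As in [1], the number of outcomes is unrestricted, and our hard instances have many. We also test stabilizer measurements locally with $O(1/\epsilon^2)$ queries, which improves on the entangled tester of [1].

Our lower bounds hide an error on one qudit behind a random collective rotation. The closest earlier work is on data hiding with multipartite Werner states, by Eggeling and Werner [6], Harrow [7], and Akresh, Beckey and Leditzky [8]. Those bounds cover all pairs of Werner states, but need $d$ to be large compared with $n$. Ours cover particular pairs and do not deteriorate as $n$ grows. We borrow partial transposition across a random cut from [7], and combine it with integration by parts on the unitary group.

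Our upper bounds build on the two-step strategy of Gill and Massar [9]. Bagan et al. [10] applied it to purity estimation for identical qubits, and noted logarithmic corrections near pure states. Here the qubits may be arbitrarily entangled, and we need an exactly unbiased estimator. We also use the classical shadow estimator of [11].

Section II sets up the models and tools. Sections III and IV prove the lower and upper bounds for permutation invariance. Section V treats the stabilizer measurements, and Section VI concludes.

## II. PRELIMINARIES

Throughout, $n,d\ge2$ and $D=d^n$. We write $X\lesssim Y$ if $X\le cY$ for a universal constant $c$, using the semidefinite order for operators. Integrals over unitaries and unit vectors use normalized Haar measure. The swap of qudits $a,b$ is $S_{ab}$, and $C=\sum_{a<b}S_{ab}$.

### A. The Distance to Permutation Invariance

A measurement is a finite family $M=\{M_i\}$ with $\sum_iM_i^\dagger M_i=I$. A query returns both the outcome and the post-measurement state. The metric of [1] is given by
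$$\Delta^2(M,N)=1-\frac1D\sum_i|\operatorname{tr}M_i^\dagger N_i|.$$
The measurement is *permutation-invariant* if every $M_i$ commutes with every permutation $\tau$ of the qudits. Let $\mathcal S$ be the set of such measurements. Define
$$\hat M_i=\frac1{n!}\sum_\tau\tau M_i\tau^\dagger,\qquad \kappa(M)=1-\frac1D\sum_i\|\hat M_i\|_F^2 .$$

Let $J$ be the Choi state of the channel $\rho\mapsto\sum_iM_i\rho M_i^\dagger$. It lives on $n$ *sites*, each consisting of an output qudit and a reference qudit. Then $\kappa$ is the weight of $J$ outside the symmetric subspace of the sites. In particular, $\kappa$ depends only on the channel.

**Lemma 1.** $\kappa(M)/2\le\Delta^2(M,\mathcal S)\le\kappa(M)$.

**Proof.** The upper bound is Lemma 4 of [1]. If $N\in\mathcal S$, then $\operatorname{tr}M_i^\dagger N_i=\operatorname{tr}\hat M_i^\dagger N_i$. Cauchy–Schwarz gives $\Delta^2(M,N)\ge1-\sqrt{1-\kappa}\ge\kappa/2$. ∎

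### B. Property Testing without Entanglement

An $\epsilon$-tester accepts measurements with the property and rejects those at distance at least $\epsilon$ from it, each with probability at least $2/3$. We consider four kinds of tester. All may adapt to earlier queries and to the outcome of the black box.

1. A **local** tester prepares a fresh product state for each query, measures the output qudits one at a time, and keeps only classical data.
2. A **static** tester is a local tester without feed-forward. It chooses all $n$ single-qudit POVMs of a query before performing any of them.
3. A **separable** tester is like a local one, except that each qudit may be entangled with a private ancilla, and any POVM that is fully separable across the $n$ qudit–ancilla pairs is allowed.
4. An **LOCC** tester consists of $n$ parties who communicate classically. Each holds one qudit and a private quantum memory that persists between queries. Post-measurement states may be fed back into the box.

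### C. Useful Tools

First, the outcome of the box can be made uninformative.

**Lemma 2.** *Let $\Lambda_0,\Lambda_1$ be channels with $\kappa(\Lambda_0)=0$ and $\kappa(\Lambda_1)\ge2\epsilon^2$. An $L$-query $\epsilon$-tester for $\mathcal S$ yields a procedure of the same kind that, with $L$ uses of either channel, identifies it with probability at least $0.65$.*

**Proof.** Write each channel with $r$ Kraus operators $E_j$, $j\in\mathbb Z_r$, for a common $r$. Put $N=100L^2$, choose independent uniform shifts $t_1,\dots,t_N\in\mathbb Z_r$, and set $M_{(i,j)}=E_{j+t_i}/\sqrt N$. By Lemma 1, $M\in\mathcal S$ for $\Lambda_0$, and $M$ is $\epsilon$-far from $\mathcal S$ for $\Lambda_1$.

The indices $i$ of successive queries are independent and uniform whatever the inputs. They are distinct except with probability at most $1/200$. In that case each shift is used once. Averaged over the shifts, each query then applies the channel and returns an independent uniform $j$, which the procedure can generate itself. ∎

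Next we need two facts from representation theory.

**Lemma 3.** *(a) In any unitary representation of $S_n$, the operator $\sum_{a<b}(I-(ab))$ vanishes on the invariant vectors and is at least $n$ on their orthogonal complement.*

*(b) If $X\ge0$ acts on $k\le4$ qudits, then $\int U^{\otimes k}XU^{\dagger\otimes k}dU\lesssim d^{-k}(\operatorname{tr}X)I$.*

**Proof.** Part (a) is the spectral gap of random transpositions [12]. For (b), the hook-content formula shows that every irreducible component of $U^{\otimes k}$ has dimension at least $(d/4)^k/24$. Every eigenspace of the average is invariant, so it has at least this dimension. ∎

## III. LOWER BOUNDS FOR TESTING THE PERMUTATION-INVARIANT MEASUREMENTS

Let $\mathcal T(\rho)=\int U^{\otimes n}\rho U^{\dagger\otimes n}dU$. Let $\mathcal R$ replace a uniformly random qudit by the maximally mixed state. We show that separable measurements can hardly detect $\mathcal R$ after $\mathcal T$.

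Fix an input $|x\rangle=\bigotimes_a|x_a\rangle$, where $x_a$ is a unit vector on qudit $a$ and its ancilla. Let $\rho_a$ be its reduced state on the qudit, and put
$$\bar\rho=\frac1n\sum_a\rho_a,\qquad\mu=\operatorname{tr}\bar\rho^2\in[1/d,1].$$
Fix a POVM $\{|y\rangle\langle y|\}$ of unnormalized product vectors $|y\rangle=\bigotimes_a|y_a\rangle$. For continuous POVMs, sums over $y$ are integrals. Define
$$\omega=\mathcal T(|x\rangle\langle x|),\qquad p(y)=\langle y|\omega|y\rangle,\qquad q(y)=\langle y|\mathcal R(\omega)|y\rangle,$$
and $\chi^2=\sum_y(q-p)^2/p$.

**Lemma 4.** *(a) $q(y)\le2n^2p(y)$ for all $y$.*

*(b) $\chi^2\le16\mu/d$.*

*(c) If there are no ancillas and the POVM is a tensor product of single-qudit POVMs, then $\chi^2\lesssim(\log n)/n$.*

**Proof.** See Appendix A. ∎

Part (b) gives $O(1/d^2)$ when $\bar\rho$ is nearly maximally mixed, but only $O(1/d)$ for an input such as $|0\rangle^{\otimes n}$. To defeat such inputs, the box will use the permutation-invariant observable $C$ to estimate $\mu$, and introduce the error only when $\mu$ is small.

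Let $0\le F\le I$ be a function of $C$. By Schur–Weyl duality, $F$ is a linear combination of operators $U^{\otimes n}$, so it commutes with $\omega$. Put
$$\delta_F(y)=\langle y|\mathcal R(F\omega)-F\omega|y\rangle .$$

**Lemma 5.** *If $n\ge d^3$, there is such an $F$ with $\operatorname{tr}F\ge D/2$ for which $\sum_y\delta_F^2/p\lesssim1/d^2$ for all inputs and POVMs as above.*

**Proof.** See Appendix B. ∎

These lemmas give the lower bounds.

**Theorem 1.** *For $0<\epsilon\le1/4$, an $\epsilon$-tester for $\mathcal S$ must make*

*(a) $\Omega(1/\epsilon^2)$ queries, even if it is unrestricted;*

*(b) $\Omega(\sqrt d/\epsilon^2)$ queries if it is LOCC;*

*(c) $\Omega(d/\epsilon^4)$ queries if it is local or separable, and $\Omega(d^2/\epsilon^4)$ if in addition $n\ge d^3$;*

*(d) $\Omega(n/(\epsilon^4\log n))$ queries if it is static.*

**Proof.** Let $\eta=16\epsilon^2$. Take $F$ from Lemma 5 for the second bound in (c), and $F=I$ otherwise. Define
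$$\Lambda_0=\mathcal T,\qquad\Lambda_1(\rho)=(I-\eta F)\mathcal T(\rho)+\eta\,\mathcal R(F\mathcal T(\rho)).$$
Clearly $\kappa(\Lambda_0)=0$. The map $\Lambda_1$ is a channel with Kraus operators
$$\sqrt{I-\eta F}\,U^{\otimes n}\qquad\text{and}\qquad\sqrt{\eta/(nd^2)}\;\sigma^{(a)}\sqrt F\,U^{\otimes n},$$
where $U$ is Haar distributed and $\sigma^{(a)}$ is one of the $d^2$ generalized Pauli operators on qudit $a$.

The operators of the first kind are permutation-invariant. Symmetrizing those of the second kind replaces $\sigma^{(a)}$ by $\bar\sigma=\frac1n\sum_b\sigma^{(b)}$. Since $\sum_\sigma\sigma^\dagger\otimes\sigma=dS$,
$$\frac1{d^2}\sum_\sigma\bar\sigma^\dagger\bar\sigma=\frac1n+\frac{2C}{dn^2}\le\frac1n+\frac{n-1}{dn}.$$
Hence
$$\kappa(\Lambda_1)\ge\eta\Big(1-\frac1n\Big)\Big(1-\frac1d\Big)\frac{\operatorname{tr}F}{D}\ge2\epsilon^2 .$$
By Lemma 2, an $L$-query tester yields a procedure whose transcripts under the two channels have variational distance at least $0.3$.

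For (a), each use of $\Lambda_1$ agrees with $\Lambda_0$ except with probability $\eta$. Thus $L\eta\ge0.3$.

For (b), replace the uses of $\Lambda_0$ by $\Lambda_1$ one at a time. Both channels are mixtures of product channels. So the state before the replaced use is a mixture of product states, and everything after it is a separable POVM. By Lemma 4(b), each replacement changes the transcript by at most $\frac\eta2\sqrt{16/d}$ in variational distance. Thus $2L\eta/\sqrt d\ge0.3$.

For (c) and (d), condition on the history and on the tester's randomness. We may assume that the input is pure and that the POVM is refined into product vectors, since this only helps the tester. The next result has law $p$ or $p+\eta\delta_F$. The relative entropy of the latter from the former is at most $\eta^2\sum_y\delta_F^2/p$. By Lemmas 4(b), 5 and 4(c), this is $O(\eta^2/d)$, $O(\eta^2/d^2)$ and $O(\eta^2(\log n)/n)$ in the three respective cases. The chain rule and Pinsker's inequality complete the proof. ∎

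## IV. TESTING THE PERMUTATION-INVARIANT MEASUREMENTS LOCALLY

If a measurement produces a real random variable $X$, let $\mathrm{Op}[X]$ be the operator satisfying $\mathbb EX=\operatorname{tr}(\rho\,\mathrm{Op}[X])$ on every state $\rho$.

### A. Estimating the Total Spin of Qubits

We begin with a subroutine on $s$ qubits. On the subspace of total spin $s/2-\ell$, the operator $G=\sum_{a<b}(I-S_{ab})$ equals $\ell(s-\ell+1)$. We estimate $G$ from one copy of an arbitrary state.

The *uniform POVM* on a qudit is $\{d|u\rangle\langle u|\,du\}$. For a qubit, we regard its outcome as a unit Bloch vector. For $s\ge2$, let $t_0=e^{-2}s^{-1/8}$ and
$$g(t)=\frac{t^{-1}\mathbf 1[t\ge t_0]-2(1-t_0)}{4t_0+\frac14\ln s}\qquad(0\le t\le1).$$

> **Algorithm 1: Estimating $G$**
>
> 1. Make each qubit a *pilot* independently with probability $1/2$. Measure the pilots with the uniform POVM. Let $m$ be the direction of the sum of their outcomes, chosen uniformly if the sum is zero.
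> 2. For every other qubit $a$, obtain $g_a\in\mathbb R$ and $\xi_a\in\mathbb R^3$ as follows.
>    - *Feed-forward version.* With probability $1/3$, measure the spin along $m$, obtaining $z=\pm1$, and set $g_a=3(1-z)/2$ and $\xi_a=0$. Otherwise measure along a uniformly random unit vector $e\perp m$, obtaining $z$, and set $g_a=0$ and $\xi_a=3ze$.
>    - *Static version.* Apply the uniform POVM, obtaining $u$. Set $g_a=g((1+u\cdot m)/2)$ and $\xi_a=3(u-(u\cdot m)m)$.
> 3. Return $Y=4\sum_{a<b}(g_a+g_b-2g_ag_b-\frac12\xi_a\cdot\xi_b)$, summed over non-pilots. If $s\le1$, return $0$.

In the static version all qubits undergo the same POVM, and $m$ enters only the classical processing. For $s\ge2$, put $v(s)=s^2$ in the feed-forward version and $v(s)=s^3/\log s$ in the static version. Put $v(0)=v(1)=0$.

**Lemma 6.** *The POVM elements of $Y$ are functions of $G$. Moreover, $\mathrm{Op}[Y]=G$ and $\mathrm{Op}[Y^2]\lesssim v(s)+G^2$.*

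**Proof.** See Appendix C. ∎

### B. Our Result on Testing the Permutation-Invariant Measurements

On the Choi state, let $S_{ab}$ swap outputs and let $S'_{ab}$ swap references. Define the commuting operators
$$H=\frac1n\sum_{a<b}(I-S_{ab}S'_{ab}),\qquad B'=\frac1n\sum_{a<b}\Big(S'_{ab}-\frac1d\Big).$$
Let $(h,\beta)$ be the result of measuring them on $J$. Then $h\ge0$ and
$$\Pr[h\ne0]=\Pr[h\ge1]=\kappa,\qquad\mathbb E\beta=0,\qquad\mathbb E\beta^2\le1.\tag{1}$$
The first statement is Lemma 3(a). The others hold because the references are maximally mixed, and the operators $S'_{ab}-1/d$ are traceless and mutually orthogonal.

We estimate $h+\beta$ with one query, ignoring the outcome of the box. The main step sorts the qudits into $d^2$ groups of qubits.

> **Algorithm 2: Estimating $H+B'$**
>
> 1. Choose a Haar-random basis of $\mathbb C^d$ and independent uniform labels $i_a\in\mathbb Z_d$. Prepare qudit $a$ in basis vector $i_a$, and query $M$. Perform step 2 or step 3, each with probability $1/2$.
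> 2. Choose an independent Haar-random basis $\{e_j\}_{j\in\mathbb Z_d}$, and let $\Pi_j$ project onto $\mathrm{span}(e_j,e_{j+1})$. Measure each qudit with the operators $\{\Pi_j/\sqrt2\}$, obtaining $j_a$. Qudit $a$ is now a qubit in the *cell* $(i_a,j_a)$. Run Algorithm 1 in each cell $c$, obtaining $Y_c$. Set $Z_1=\frac{2(d^2-1)}n\sum_cY_c$ and return $Z=2Z_1$.
> 3. Measure each qudit with the uniform POVM, obtaining $u_a$. With $X(u)=(d+1)(|u\rangle\langle u|-I/d)$, set $Z_2=\frac1n\sum_{a<b}\operatorname{tr}X(u_a)X(u_b)$ and return $Z=2Z_2$.

The operations on each qudit combine into one single-qudit POVM. The feed-forward version measures all pilots and then all other qudits, so it uses one round of feed-forward. The static version uses none. For the two versions respectively, put
$$V=d^2\qquad\text{and}\qquad V=\frac{n+d^2}{\log(2+n/d^2)}.$$

Step 1 is equivalent to measuring the references of $J$ in a Haar-random basis. We may therefore regard $Z$ as the result of a POVM on the $n$ sites.

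**Lemma 7.** *This POVM commutes with $H$ and $B'$, and*
$$\mathrm{Op}[Z]=H+B',\qquad\mathrm{Op}[Z^2]\lesssim V+H^2+B'^2 .$$

**Proof.** See Appendix D. ∎

Rare large values of $h$ can dominate the variance of $Z$, so we truncate before averaging.

**Theorem 2.** *For $0<\epsilon\le1$, the set $\mathcal S$ can be $\epsilon$-tested by a local tester with $O(d^2/\epsilon^4)$ queries and one round of feed-forward per query. It can be $\epsilon$-tested by a static tester with*
$$O\Big(\frac{n+d^2}{\epsilon^4\log(2+n/d^2)}\Big)$$
*queries. Neither tester adapts to earlier queries.*

**Proof.** By Lemma 7, $(h,\beta,Z)$ have a joint distribution satisfying
$$\mathbb E[Z\mid h,\beta]=h+\beta,\qquad\mathbb E[Z^2\mid h,\beta]\le c_0(V+h^2+\beta^2)$$
for a constant $c_0\ge1$. Choose a large constant $c_1$, and then a large constant $c_2$.

> **Algorithm 3: Testing permutation invariance**
>
> 1. Let $R=c_1V/\epsilon^2$ and $L=\lceil c_2R/\epsilon^2\rceil$. Define $\phi(z)=z$ for $|z|\le R/8$, and $\phi(z)=c_0R$ otherwise.
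> 2. Run Algorithm 2 independently $L$ times. Accept if and only if the average of $\phi(Z)$ is less than $\epsilon^2/8$.

For all real $z$ and all $t\in[0,1]$,
$$\phi(z)\ge z-\frac{z^2}{4c_0R},\qquad\phi(z)\ge tz-\frac{t^2z^2}{4c_0R}-\frac R8 .$$
Use the first inequality when $h\le R$. When $h>R$, use the second with $t=R/h$, together with $t\beta\ge\beta-|\beta|\ge\beta-R/8-2\beta^2/R$. In both cases
$$\mathbb E[\phi(Z)\mid h,\beta]\ge\beta+\tfrac12\min(h,R)-3(V+\beta^2)/R .$$
Let $\bar h=\mathbb E\min(h,R)$. By (1) and $\phi(z)^2\lesssim\min(z^2,R^2)$,
$$\mathbb E\phi(Z)\ge\bar h/2-6V/R,\qquad\mathbb E\phi(Z)^2\lesssim V+R\bar h .$$

Suppose $M\in\mathcal S$. Then $h=0$ and $\mathbb EZ=0$. Since $\phi(z)\le z+O(z^2/R)$, we have $\mathbb E\phi(Z)\le O(V/R)\le\epsilon^2/16$. The average has variance $O(V/L)=O(\epsilon^4/c_2)$.

Suppose $M$ is $\epsilon$-far from $\mathcal S$. Lemma 1 and (1) give $\bar h\ge\epsilon^2$, so $\mathbb E\phi(Z)\ge\bar h/4$. The average has variance $O(R\bar h/L)=O(\bar h^2/c_2)$.

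In both cases Chebyshev's inequality bounds the error by $1/3$. Finally, $L=O(V/\epsilon^4)$. ∎

When $n\ge d^3$, we have $\log(2+n/d^2)\ge\frac13\log n$. So Theorems 1 and 2 give the table in Section I.

## V. TESTING THE STABILIZER MEASUREMENTS LOCALLY

A stabilizer measurement on $n$ qubits is $\{P_1,P_2\}=\{(I+P)/2,(I-P)/2\}$ for a Pauli string $P$. We identify a candidate $P$ with constantly many queries, and then verify it by random Pauli checks, in the manner of direct fidelity estimation [13].

**Theorem 3.** *The stabilizer measurements on $n$ qubits can be $\epsilon$-tested by a static tester with $O(1/\epsilon^2)$ queries. For $\epsilon\le1/4$, this is optimal among all testers.*

**Proof.** Consider the following test.

> **Algorithm 4: Testing the stabilizer measurements**
>
> 1. Five times, input $|0\rangle^{\otimes n}$ and measure in the $Z$ basis. Take the first nonzero string, or zero if there is none, as the $X$-part of $P$. Obtain the $Z$-part likewise from $|+\rangle^{\otimes n}$ and the $X$ basis.
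> 2. Repeat both checks below $\lceil6/\epsilon^2\rceil$ times, and accept if all pass.
>    - (i) Input a random vector from a product eigenbasis of $P$. Require outcome 1 for eigenvalue $+1$, and outcome 2 for eigenvalue $-1$.
>    - (ii) Choose a uniformly random Pauli string $Q$ commuting with $P$. Input a random vector from a product eigenbasis of $Q$, and measure in that basis. Require the eigenvalue of $Q$ to be unchanged.

A stabilizer measurement induces the channel $\rho\mapsto(\rho+P\rho P)/2$. Step 1 therefore finds $P$ with probability at least $15/16$, and then all checks pass.

For soundness, fix any $P$, set $P_i=0$ for $i>2$, and regard $\mathbf m=(M_i/\sqrt D)_i$ as a unit vector. Define the orthogonal projections
$$\mathcal P_1:M_i\mapsto M_iP_i,\qquad\mathcal P_2:M_i\mapsto\mathbb E_Q\,QM_iQ .$$
The checks pass with probabilities $\|\mathcal P_1\mathbf m\|^2$ and $(1+\|\mathcal P_2\mathbf m\|^2)/2$. The map $\mathcal P_2$ projects each $M_i$ onto $\mathrm{span}(I,P)$. It commutes with $\mathcal P_1$, and their product projects $M_i$ onto the multiples of $P_i$. If both checks fail with probability at most $\delta$, then
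$$1-3\delta\le\|\mathcal P_1\mathcal P_2\mathbf m\|^2=\sum_{i:P_i\ne0}\frac{|\operatorname{tr}P_iM_i|^2}{D\operatorname{tr}P_i}\le1-\Delta^2(M,\{P_i\}),$$
because $|\operatorname{tr}P_iM_i|\le\operatorname{tr}P_i$. So an $\epsilon$-far measurement fails one of the checks with probability at least $\epsilon^2/3$, and is accepted with probability at most $e^{-2}$.

For optimality, let $\eta=2\epsilon^2$. By Cauchy–Schwarz, $\{\sqrt{1-\eta}P_1,\sqrt{1-\eta}P_2,\sqrt\eta I\}$ is $\epsilon$-far from every stabilizer measurement. Each query to it agrees with $\{P_1,P_2\}$ except with probability $\eta$. ∎

## VI. CONCLUSION

For local testers, Wang's conjecture holds for permutation invariance, where we have found the optimal query complexity when $n\ge d^3$ or $d$ is fixed. It fails for the other two classes on qubits.

The entanglement that matters is between the qudits. Theorem 1(b,c) shows that private ancillas do not restore the efficiency of [1]. Conversely, a tester with entangling gates needs no reference system. In the Schur–Weyl decomposition $\bigoplus_\lambda W_\lambda\otimes V_\lambda$, it can choose a block with probability proportional to its dimension, and input the maximally mixed state of $W_\lambda$ together with a Haar-random $|b\rangle\in V_\lambda$. It rejects if the output leaves $W_\lambda\otimes|b\rangle$. For the generalized Pauli operators $\sigma$ on $V_\lambda$, the variables $\langle b|\sigma|b\rangle$ are orthogonal, with second moment at most $1/3$ unless $\sigma=I$. The rejection probability thus lies between $2\kappa/3$ and $\kappa$.

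Several questions remain open.

First, for $n<d^3$ our bounds for local testers lie between $d/\epsilon^4$ and $d^2/\epsilon^4$. Some condition on $n$ is necessary for the larger bound. For $n=2$ we have $2\kappa=1+s_0-(1+1/d)s_1$, where $s_0$ and $s_1$ are the output means of $S_{12}$ on the maximally mixed input and on a Haar-random input $|x\rangle^{\otimes2}$. Measuring both outputs in a common random basis gives equal results with probability $(1+s_i)/(d+1)$, so $O(d/\epsilon^4)$ queries suffice.

Second, we do not know the optimal complexity of LOCC testers.

Third, a promise that the box has few outcomes might make local testing cheaper.

## APPENDIX A: PROOF OF LEMMA 4

Let $\{T_j\}$ be an orthonormal basis of the Hermitian $d\times d$ matrices. Then $\sum_jT_jXT_j=(\operatorname{tr}X)I$ and $\sum_jT_j\otimes T_j=S$. For functions on $U(d)$, define
$$\partial_jf(U)=\frac{d}{dt}f(e^{itT_j}U)\Big|_{t=0},\qquad\nabla=(\partial_j)_j .$$
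Haar invariance permits integration by parts.

For fixed $y$, put $\zeta_a=\langle y_a|U|x_a\rangle$, $p_a=|\zeta_a|^2$ and $\bar p_a=\int p_a$. Then
$$p=\int\prod_ap_a,\qquad q=\frac1n\sum_a\bar p_a\int\prod_{b\ne a}p_b .$$
The identities for the $T_j$ give
$$\nabla^2\zeta_a=-d\zeta_a,\qquad|\nabla\zeta_a|^2=d\bar p_a,\qquad\nabla^2p_a=2d(\bar p_a-p_a).\tag{2}$$

**(a)** Let $\Psi=\prod_{b\ne a}\zeta_b$. We have
$$\sum_j\Big(\sum_{b\ne a}T_j^{(b)}\Big)^2\le k:=(n-1)(d+n-2).$$
Hence $\Psi$ is a sum of eigenfunctions of $-\nabla^2$ with eigenvalues at most $k$, and $\int|\nabla\Psi|^2\le k\int|\Psi|^2$.

Put $X=d\bar p_a\int|\Psi|^2=\int|\Psi|^2|\nabla\zeta_a|^2$. Integration by parts, (2) and Cauchy–Schwarz give
$$X=dp-\int\zeta_a\,\nabla|\Psi|^2\cdot\nabla\bar\zeta_a\le dp+2\sqrt{kpX}\le dp+2kp+X/2 .$$
Thus $\bar p_a\int|\Psi|^2\le(2+4k/d)p\le2n^2p$. Now average over $a$.

**(b)** Expanding $\int\nabla^2\prod_ap_a=0$ and using (2),
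$$q-p=-\frac1{nd}\sum_{a<b}\int(\nabla p_a\cdot\nabla p_b)\prod_{c\ne a,b}p_c=-\frac2{nd}\,\mathbb E\int\nabla p_{\mathcal A}\cdot\nabla p_{\mathcal B}.\tag{3}$$
Here $(\mathcal A,\mathcal B)$ is a uniformly random cut of the qudits, and $p_{\mathcal A}=\prod_{a\in\mathcal A}p_a$.

Let $u_a=Ux_a$, $Q_a=I-|u_a\rangle\langle u_a|$ and $u_{\mathcal A}=\bigotimes_{a\in\mathcal A}u_a$. Set $\alpha_j=i\sum_{a\in\mathcal A}Q_aT_j^{(a)}u_{\mathcal A}$. The component of $\partial_ju_{\mathcal A}$ along $u_{\mathcal A}$ changes only its phase, so
$$\partial_jp_{\mathcal A}=2\,\mathrm{Re}\big(\langle u_{\mathcal A}|y_{\mathcal A}\rangle\langle y_{\mathcal A}|\alpha_j\rangle\big).$$
Define $\beta_j$ in the same way for $\mathcal B$, and put
$$v=\sum_j\alpha_j\otimes\beta_j,\qquad v'=\sum_j\alpha_j\otimes\bar\beta_j,\qquad y'=y_{\mathcal A}\otimes\bar y_{\mathcal B}.$$
From $2\,\mathrm{Re}\,s\,\mathrm{Re}\,t=\mathrm{Re}(st)+\mathrm{Re}(s\bar t)$ we obtain
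$$|\nabla p_{\mathcal A}\cdot\nabla p_{\mathcal B}|\le2\sqrt{p_{\mathcal A}p_{\mathcal B}}\,\big(|\langle y|v\rangle|+|\langle y'|v'\rangle|\big).$$
The operators $|y'\rangle\langle y'|$ also sum to $I$, because they are the partial transposes of the $|y\rangle\langle y|$. Applying Cauchy–Schwarz to (3) and summing over $y$ gives
$$\chi^2\le\frac{32}{n^2d^2}\,\mathbb E\int(\|v\|^2+\|v'\|^2).$$

Each of $v,v'$ is a sum over $(a,b)\in\mathcal A\times\mathcal B$, and the projections $Q_a,Q_b$ make the terms orthogonal. A term of $v$ is a projection of a swapped unit vector, so $\|v\|^2\le n^2/4$.

For $v'$, the swap is replaced by $W=\sum_jT_j\otimes\bar T_j$. This satisfies $W^2=dW$ and $\operatorname{tr}W(\rho\otimes\sigma^{\mathsf T})=\operatorname{tr}\rho\sigma$. Therefore
$$\|v'\|^2\le d\sum_{a\in\mathcal A,\,b\in\mathcal B}\operatorname{tr}\rho_a\rho_b\le dn^2\mu/4 .$$
Altogether $\chi^2\le8(1+d\mu)/d^2\le16\mu/d$.

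**(c)** Give $(U,y)$ the joint law $\prod_ap_a\,dU$, and let $w_a=\bar p_a/p_a$. Then $q/p=\mathbb E[\frac1n\sum_aw_a\mid y]$. Given $U$, the $w_a$ are independent, and almost surely they have mean $1$.

Split $w_a=w_a'+w_a''$, where $w'_a=w_a\mathbf 1[w_a\le n^3]$. Under Haar measure, $t=p_a/\bar p_a$ is distributed as $d|U_{11}|^2$, whose density is at most $1$. Under the joint law its density is multiplied by $t$. Hence
$$\mathbb Ew_a'^2\le1+3\ln n,\qquad\mathbb Ew''_a\le n^{-3}.$$
Conditional independence and $0\le\mathbb E[w_a''\mid U]\le1$ give
$$\mathbb E\Big(\frac1n\sum_aw'_a-1\Big)^2\le\frac{1+3\ln n}n+n^{-3}.$$
Taking the conditional expectation given $y$ cannot increase this second moment.

The remaining part of $q/p$ is $\mathbb E[\frac1n\sum_aw''_a\mid y]$. It has mean at most $n^{-3}$, and by (a) it is at most $2n^2$. Its second moment is therefore at most $2/n$. So $\chi^2=\mathbb E(q/p-1)^2\lesssim(\log n)/n$. ∎

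## APPENDIX B: PROOF OF LEMMA 5

Let $K=\sum_j(\sum_aT_j^{(a)})^2=nd+2C\ge0$. Put $F=f(dK/n^2)$, where $f=1$ on $[0,3]$, $f=0$ on $[4,\infty)$, and $f$ is linear in between. Since
$$\operatorname{tr}K/D=nd+n(n-1)/d\le3n^2/(2d),$$
Markov's inequality gives $\operatorname{tr}F\ge D/2$.

*Case 1: $\mu\ge9/d$.* The observable $X=\sum_a\bar\rho^{(a)}/\sqrt\mu$ commutes with $K$. Choosing $T_1=\bar\rho/\sqrt\mu$ shows that $X^2\le K$. On $|x\rangle$, it is a sum of $n$ independent $[0,1]$-valued variables, with mean $n\sqrt\mu\ge3n/\sqrt d$. By Hoeffding's inequality,
$$\operatorname{tr}F\omega=\langle x|F|x\rangle\le\Pr[X\le2n/\sqrt d]\le e^{-2n/d}.$$
Thus $\sum_y|\delta_F|\le2e^{-2n/d}$. Also $0\le F\omega\le\omega$, so Lemma 4(a) gives $|\delta_F|\le2n^2p$. As $n\ge d^3$,
$$\sum_y\delta_F^2/p\le4n^2e^{-2n^{2/3}}\lesssim n^{-2/3}\le d^{-2}.$$

*Case 2: $\mu<9/d$.* With $Q_a=I-|x_a\rangle\langle x_a|$, we have the orthogonal decomposition
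$$(C-\langle x|C|x\rangle)|x\rangle=\sum_aQ_a\Big(\sum_{b\ne a}\rho_b\Big)^{(a)}|x\rangle+\sum_{a<b}Q_aQ_bS_{ab}|x\rangle .$$
Since $\|\sum_{b\ne a}\rho_b\|\le n\sqrt\mu$, the variance of $C$ on $|x\rangle$ is at most $n^3\mu+n^2/2$.

Write $F=f_0I+E$, where $f_0=f(d\langle x|K|x\rangle/n^2)$. Then $\|E\|\le1$. Because $f$ is $1$-Lipschitz,
$$\nu:=\operatorname{tr}E^2\omega\le\frac{4d^2}{n^4}\Big(n^3\mu+\frac{n^2}2\Big)\le\frac{38}{d^2}.$$

Now $\delta_F=f_0(q-p)+e_1-e_0$, where $e_0=\langle y|E\omega|y\rangle$ and $e_1=\langle y|\mathcal R(E\omega)|y\rangle$. Both are values at $E$ of positive functionals on the functions of $C$. Hence
$$e_0^2\le p\,\langle y|E^2\omega|y\rangle,\qquad e_1^2\le q\,\langle y|\mathcal R(E^2\omega)|y\rangle,\qquad|e_1|\le q .$$
The first inequality gives $\sum_ye_0^2/p\le\nu$. Use the second where $q\le2p$. Elsewhere use $e_1^2\le q^2\le4(q-p)^2$. This gives $\sum_ye_1^2/p\le2\nu+4\chi^2$.

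Finally, $\chi^2\le144/d^2$ by Lemma 4(b). Therefore $\sum_y\delta_F^2/p\lesssim\chi^2+\nu\lesssim d^{-2}$. ∎

## APPENDIX C: PROOF OF LEMMA 6

Assume $s\ge2$. For fixed $m$, let $P_a=(I-m\cdot\vec\sigma_a)/2$, and let $\pi$ be its expectation on a given qubit.

In the static version, $t=(1+u\cdot m)/2$ has density $2(1-\pi)t+2\pi(1-t)$. Direct integration gives
$$\int_0^12tg\,dt=0,\qquad\int_0^12(1-t)g\,dt=1,\qquad\int_0^12tg^2\,dt\lesssim\frac1{\log s}.$$
So in both versions $g_a$ is unbiased for $P_a$. Also, $\xi_a$ is unbiased for the part $\vec\sigma_a^\perp$ of $\vec\sigma_a$ orthogonal to $m$. Furthermore,
$$|\xi_a|\le3,\qquad|g_a|\lesssim\gamma,\qquad\mathbb Eg_a^2\lesssim\alpha+\gamma^2\pi,\tag{4}$$
where $(\alpha,\gamma)=(0,1)$ with feed-forward and $(1/\log s,\,s^{1/8})$ without.

A given pair contains no pilot with probability $1/4$. For every $m$,
$$I-S_{ab}=P_a+P_b-2P_aP_b-\tfrac12\vec\sigma_a^\perp\cdot\vec\sigma_b^\perp .$$
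Summing over the pilots' outcomes yields $\mathrm{Op}[Y]=G$.

The law of $Y$ is invariant under permutations and collective rotations of the qubits. By Schur–Weyl duality, its POVM elements are combinations of the total spin projectors, and hence functions of $G$. It thus suffices to bound $\mathbb EY^2$ on one vector of each spin $s/2-\ell$. We take $\ell$ singlets together with $s-2\ell$ copies of a pure state with Bloch vector $\psi$.

Let $W$ be the sum of the pilots' outcomes, and let $\theta=|m-\psi|$. Then $\theta\le2|6W/s-\psi|$. The vector $W$ has mean $(s-2\ell)\psi/6$. It is a sum of independent bounded terms, one for each singlet or unpaired qubit. Hence $\|\theta\|_4\lesssim s^{-1/2}+\ell/s$, where $\|\cdot\|_r$ is the $L^r$ norm. The quantity $N=1+\ell+s\theta^2$ therefore satisfies $N\lesssim s$ and $\mathbb EN^2\lesssim(1+\ell)^2$.

Now condition on the pilots and their outcomes. The remaining variables are independent, except within singlets. An unpaired qubit has $\pi=\theta^2/4$ and $|\mathbb E\xi_a|\le\theta$. Put $\Gamma=\sum_ag_a$ and $\Xi=\sum_a\xi_a$. By (4) and the second and fourth moment bounds for independent sums,
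$$\|\Gamma\|_2\lesssim N+\sqrt{s\alpha+\gamma^2N},\qquad\|\Gamma\|_4\lesssim N+\gamma\sqrt s,\qquad\|\Xi\|_4\lesssim s\theta+\ell+\sqrt s .$$
The definition of $Y$ gives $|Y|\lesssim s|\Gamma|+\Gamma^2+|\Xi|^2+s\gamma^2$. So, conditionally, $\|Y\|_2\lesssim s(N+\gamma^2+\sqrt{s\alpha})$. Removing the conditioning,
$$\mathbb EY^2\lesssim s^2\ell^2+s^2\gamma^4+s^3\alpha\lesssim G^2+v(s),$$
since $G=\ell(s-\ell+1)\ge s\ell/2$. ∎

## APPENDIX D: PROOF OF LEMMA 7

The law of $Z$ is invariant under permutations of the sites, so its POVM commutes with $H$. It is also invariant under collective unitaries on the references. Their span contains $B'$, so the POVM commutes with $B'$.

Write $e$ for an unordered pair of sites. Define the projectors $O_e=\frac14(I+S'_e)(I-S_e)$, the operators $\tilde S_e=S_e-1/d$, and
$$A=\frac4n\sum_eO_e,\qquad B=\frac1n\sum_e\tilde S_e .$$
Then $A+B=H+B'$ and $0\le A\le2H$. These four operators commute, because the sum of all transpositions is central. Hence $A^2+B^2\lesssim H^2+B'^2$, and it suffices to prove
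$$\mathrm{Op}[Z_1]=A,\quad\mathrm{Op}[Z_1^2]\lesssim V+A^2,\quad\mathrm{Op}[Z_2]=B,\quad\mathrm{Op}[Z_2^2]\lesssim d^2+B^2 .$$
Note that $d^2\lesssim V$ in both versions. For Hermitian operators $X_e$ we will use
$$\sum_{e\cap e'=\emptyset}X_eX_{e'}=\Big(\sum_eX_e\Big)^2-\sum_a\Big(\sum_{e\ni a}X_e\Big)^2+\sum_eX_e^2\le\Big(\sum_eX_e\Big)^2+\sum_eX_e^2.\tag{5}$$

**The estimator $Z_1$.** Let $\{b_i\}$ be the basis in which the references are measured. A site falls in cell $c=(i,j)$ with effect $E_c=|b_i\rangle\langle b_i|\otimes\Pi_j/2$. Let $s_c$ be the size of cell $c$.

By Lemma 6, we may imagine measuring the operator $G$ in each cell, with result $G_c$, and then drawing the $Y_c$ independently with means $G_c$. Put $\Sigma=\sum_cG_c$. Conditionally, $\sum_cY_c$ has mean $\Sigma$ and second moment $O(\Sigma^2+\sum_cv(s_c))$.

Averaging over the two bases gives
$$\mathbb E\sum_cE_c^{\otimes2}(I-S_e)=\frac{I+S'_e}{d+1}\cdot\frac{I-S_e}{2(d-1)},$$
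which proves $\mathrm{Op}[Z_1]=A$.

For the second moment, apply Lemma 3(b) to the references and outputs separately. For $k\le4$ and any cells $c_1,\dots,c_k$,
$$\mathbb E\,E_{c_1}\otimes\dots\otimes E_{c_k}\lesssim d^{-2k}.\tag{6}$$
Also, $E_c^{\otimes2}(I-S_e)$ is positive, is at most $2E_c^{\otimes2}$, and is supported in the range of $O_e$. Expand $\mathrm{Op}[\Sigma^2]$ over pairs $e,e'$, each lying within one cell.

- If $e,e'$ are disjoint, there are $d^4$ choices of cells. By (6), the term is $\lesssim d^{-4}O_eO_{e'}$.
- If they share one site, all three sites lie in one cell. The anticommutator of $I-S_e$ and $I-S_{e'}$ is at most $2(I-S_e)+2(I-S_{e'})$. So the two orders together contribute $\lesssim d^{-4}(O_e+O_{e'})$.
- If $e=e'$, the term is $\lesssim d^{-2}$.

Summing and using (5),
$$\mathrm{Op}[\Sigma^2]\lesssim n^2d^{-4}(A^2+A+d^2).$$

Inequality (6) also gives
$$\mathrm{Op}\Big[\sum_c\binom{s_c}2\Big]\lesssim\frac{n^2}{d^2},\qquad\mathrm{Op}\Big[\sum_c\binom{s_c}3\Big]\lesssim\frac{n^3}{d^4}.$$
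With feed-forward, $v(s)\lesssim\binom s2$. In the static version, put $s_*=2+n/d^2$. Treating $s\le s_*$ and $s>s_*$ separately shows that
$$v(s)\lesssim\frac{s_*\binom s2+\binom s3}{\log s_*}.$$
In both cases $\mathrm{Op}[\sum_cv(s_c)]\lesssim n^2d^{-4}V$. Multiplying by $4(d^2-1)^2/n^2$ gives $\mathrm{Op}[Z_1^2]\lesssim V+A^2$.

**The estimator $Z_2$.** From $\int(|u\rangle\langle u|)^{\otimes2}du=(I+S)/(d(d+1))$ we obtain
$$\int d|u\rangle\langle u|\otimes X(u)\,du=\tilde S,\qquad\int X(u)^{\otimes2}du=\frac{d+1}d\tilde S,\qquad\int X(u)^2du=\frac{d+1}d\Big(d-\frac1d\Big)I .$$
The first identity shows that $\operatorname{tr}X(u_a)X(u_b)$ is unbiased for $\tilde S_{ab}$. Thus $\mathrm{Op}[Z_2]=B$.

Expand $n^2\mathrm{Op}[Z_2^2]$ over pairs $e,e'$. By (5), the disjoint pairs contribute at most $n^2B^2+O(n^2)$.

A term with $e=e'$ is a positive two-qudit operator commuting with all $U^{\otimes2}$. Its trace is $d^2(d+1)^4\operatorname{Var}(|\langle u|u'\rangle|^2)\le(d+1)^4$, where $u,u'$ are independent Haar-random vectors. By Lemma 3(b), the term is $O(d^2)$.

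For the pairs sharing exactly one site $a$, add the positive diagonal terms and bound the effect $d|u\rangle\langle u|$ on that site by $dI$. Their total is at most
$$d\sum_a\int\Big(\sum_{b\ne a}X(u)^{(b)}\Big)^2du=(d+1)\Big[2n(n-2)B+n(n-1)\Big(d-\frac1d\Big)\Big]\lesssim n^2(d^2+B^2).$$
Hence $\mathrm{Op}[Z_2^2]\lesssim d^2+B^2$. ∎
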